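# The Detail Is in the Seed: A Triangular Limit for Diffusion Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic diffusion sampler turns a Gaussian seed into an image. We determine, in the limit of many pixels $D$, which property of the seed produces which property of the image. For mixtures of weakly dependent random fields, with an arbitrary mixing law, the degree-$k$ Hermite statistics of the seed select the degree-$k$ cumulants of the image. They do so through the diffusion decoder of the law of those cumulants given the lower ones. For exchangeable pixels this is the Knothe–Rosenblatt map on moments.

The formula explains two methods of detail control. Rescaling the seed by $1+O(D^{-1/2})$ preserves the mean image, moves the texture energy between its conditional extremes, and can change the log-density by order $D$. Density Guidance has the same limit, seed by seed. Both act on second-order statistics. We give conditions under which the density follows, and an example in which it moves the wrong way with probability tending to one. We also prove a response inequality for seed scaling that holds for all bounded data.

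## 1 Introduction

The probability-flow ODE of a diffusion model defines a decoder from noise to images (Song et al., 2021). Everything about a sample is therefore already written in its seed. Where in the seed is each feature stored?

Karczewski, Heinonen and Garg (2025), henceforth KHG, supply a striking clue. Varying the seed's norm within its typical range, a relative change of order $D^{-1/2}$, takes an image from smooth to richly textured while its content stays in place. They call this *Prior Guidance* and relate it to *Score Alignment*, the condition that the decoded log-density decreases as the seed grows. They also introduce *Density Guidance*, which rescales the score, and observe that the two methods give very similar images.

Three things remain unexplained. Score Alignment is proved for linear flows, but for Gaussian data so small a rescaling has a vanishing effect on pixel statistics. No result says why content is preserved. And no result connects the two methods for non-Gaussian data. All three questions concern what the decoder does to an individual seed, which the marginal laws of the diffusion do not reveal.

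We answer them by computing the decoder's action on all local statistics. Our contributions are:

- a lower bound, for every bounded data law, on the response of the sample's energy to the seed's norm (Section 3);
- an explicit triangular limit of the seed-to-sample map, which is our main result (Section 4);
- the asymptotic equivalence of Prior and Density Guidance, a description of what they control, and analogous controls for higher cumulants (Section 5).

## 2 Background

Images are indexed by $\Lambda=\{1,\dots,L\}^d$, and limits are taken as $D=L^d\to\infty$. Let $X\in[-1,1]^\Lambda$ be a data point and let $Z\sim\mathcal N(0,I_D)$ be independent of it. We write $\Phi$ for the standard normal distribution function and $\Rightarrow$ for convergence of finite-dimensional distributions. Scores are exact and time is continuous.

### 2.1 The decoder

We use the inverse noise level $a=\alpha_t/\sigma_t$ as time, which removes the noise schedule. Let $Y_a=Z+aX$ have density $p_a$, and set

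$$m_a(y)=\mathbb E[X\mid Y_a=y],\qquad \varepsilon_a(y)=y-am_a(y)=-\nabla\log p_a(y).$$

In the variable $y=x_t/\sigma_t$, the probability-flow ODE is

$$\dot y_a=m_a(y_a),\qquad y_0=z. \tag{1}$$

Its drift is bounded and smooth, and $y_a\sim p_a$ when $z=Z$. The derivative of $y_a/a$ is $-\varepsilon_a(y_a)/a^2$, whose $L^2$ norm is at most $\sqrt D/a^2$. Hence the *decoder* $T(z)=\lim_{a\to\infty}y_a/a$ exists almost everywhere, and $T(Z)$ has the law of $X$.

### 2.2 Prior Guidance and Density Guidance

Prior Guidance of strength $s$ outputs $T(\beta_sZ)$, where $\beta_s=1+s/\sqrt{2D}$.

Density Guidance with quantile $q$ multiplies the score by $1+\sqrt{2D}\,\zeta/|\varepsilon_a|^2$ on an interval $[a_0,a_*]$, where $\zeta=\Phi^{-1}(q)$. In our variables it reads

$$\dot y_a=m_a(y_a)-\mathbf 1_{[a_0,a_*]}(a)\,\frac{\zeta\sqrt{2D}}{a}\,\frac{\varepsilon_a(y_a)}{|\varepsilon_a(y_a)|^2},\qquad y_0=Z. \tag{2}$$

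KHG derive (2) by treating

$$h_a=\frac{\Delta p_a}{\sqrt{2D}\,p_a},\qquad h_a(Y_a)=\mathbb E\Big[\frac{|Z|^2-D}{\sqrt{2D}}\Bigm|Y_a\Big],$$

as standard normal. They justify this asymptotically for data on a fixed number of points.

## 3 Scaling the seed: does it always act?

We begin with no structural assumption. Let $\mathcal E(x)=|x|^2/D$ be the energy per pixel, and define

$$\Gamma=\int_0^\infty\big(1-\mathbb E\,h_a(Y_a)^2\big)^2\,\frac{d\lambda}{\lambda^2},\qquad a=\lambda^{1/2}D^{-1/4}.$$

**Theorem 1.** *For each $s\ne0$ there are $\gamma_s>0$ and a sequence $\epsilon_D\to0$, depending only on $s$, such that every data law on $[-1,1]^D$ satisfies*

$$\frac{\mathbb E\,\mathcal E(T(\beta_sZ))-\mathbb E\,\mathcal E(X)}{s}\ \ge\ \gamma_s\Gamma-\epsilon_D .$$

The proof is in Appendix B. Enlarging the seed thus never lowers the mean energy by a macroscopic amount. It raises it macroscopically whenever the variance of $h_a$ stays below one at noise levels of order $D^{1/4}$. We now look at what the decoder does at that noise level and at the others.

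## 4 What does the seed encode?

### 4.1 Local statistics

A *pattern* of degree $k$ is a multi-index $\alpha:\mathbb Z^d\to\mathbb N$ of total degree $k$ whose lexicographically first occupied site is $0$. Let $\mathcal A_k$ be the set of these patterns. Elements of

$$\mathcal H_k=L^2([0,1]^d\times\mathcal A_k)$$

are called *profiles*. Profiles of different degrees are regarded as orthogonal.

Divide $[0,1]^d$ into $D$ cells, one per pixel. An array $(b_\nu)$, indexed by the degree-$k$ multi-indices on $\Lambda$, defines a step profile $[b_\nu]$. Its value at $(x,\alpha)$, for $x$ in the cell of pixel $u$, is $b_\nu/\sqrt{\nu!}$, where $\nu$ is $\alpha$ translated by $u$. The value is zero if that translate leaves $\Lambda$. Thus $\langle[b_\nu],[b'_\nu]\rangle=D^{-1}\sum_\nu b_\nu b'_\nu/\nu!$.

A *test* is a bounded profile supported on finitely many patterns. With $H_\nu$ the monic Hermite polynomials, put

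$$M_\varphi(x)=\langle\varphi,[x^\nu]\rangle,\qquad S_\varphi(z)=\sqrt D\,\langle\varphi,[H_\nu(z)]\rangle .$$

The $M_\varphi$ are spatial averages of local monomials, such as regional brightness, correlations between neighbours, and moments of filter responses. The $S_\varphi$ are fluctuations of the seed. They satisfy $S_\varphi(Z)\Rightarrow\langle\xi,\varphi\rangle$, where $\xi=(\xi_k)_{k\ge1}$ consists of independent white noises on the spaces $\mathcal H_k$.

Let $e\in\mathcal H_2$ be the indicator of the single-site pattern. Then

$$S_e(z)=\frac{|z|^2-D}{\sqrt{2D}},\qquad M_e=\mathcal E/\sqrt2 .$$

### 4.2 The data

Draw a global variable $\theta$ from an arbitrary law $\Pi$ on a standard Borel space, not depending on $L$. Then draw $X$ from a law $P^\theta$ on $[-1,1]^\Lambda$, with joint cumulants $\kappa^\theta_\nu$. We assume:

- **(A1) Weak dependence given $\theta$.** There is $\epsilon>0$ such that $\mathbb E^\theta\prod_u(1+f_u(X_u))\neq0$ for all $L$, all $\theta$ and all complex measurable functions with $|f_u|\le\epsilon$.
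- **(A2) Limiting profiles.** For every $k$ and $\theta$, the degree-$k$ profile $[\kappa^\theta_\nu]$ converges in $\mathcal H_k$ to some $c_k(\theta)$.
- **(A3) No hidden differences.** If $c_j(\theta)=c_j(\theta')$ for all $j\le k$, then $P^\theta$ and $P^{\theta'}$ have the same cumulants up to degree $k$ for every $L$.

We call $c_1$ the *scene*, since it is the mean image. The profile $c_2$ holds the local covariances, and $\langle c_2,e\rangle$ is the *texture energy*.

Condition (A1) is immediate for independent pixels and is preserved by pixelwise maps. It also holds for fields with a bounded range of dependence. Indeed, expanding the product over connected clusters $A$ gives a polymer partition function with weights $|w(A)|\le\epsilon^{|A|}$. This is nonzero provided that, for every $A$, the sum of $|w(A')|e^{|A'|}$ over clusters incompatible with $A$ is at most $|A|$ (Kotecký and Preiss, 1986). That holds for small $\epsilon$.

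The following families satisfy all three assumptions. For (A2), use dominated convergence and Lemma A.2(iii).

1. **Stationary fields** whose ergodic components satisfy (A1). Here $\theta$ is the component.
2. **Exchangeable pixels.** Here $\theta$ is any random law on $[-1,1]$, and the pixels are i.i.d. from it.
3. **Scene plus texture.** Here $X_u=f_u+g_uV_u$, where $V$ is a fixed bounded stationary field with mean $0$ and variance $1$ that satisfies (A1). The numbers $f_u,g_u$ are cell averages of arbitrary random functions $\theta=(f,g)$ with $g\ge0$ and $|f|+g\|V\|_\infty\le1$.

By Lemma A.2, each $c_k$ is bounded in $\mathcal H_k$. Moreover, for a test of degree $k$, $M_\varphi(X)$ converges to $\mu_\varphi(c(\theta))$, where

$$\mu_\varphi(c)=\langle\varphi,c_k\rangle+r_\varphi(c_{<k}),\qquad r_\varphi(c_{<k})=\sum_\alpha\int\frac{\varphi(x,\alpha)}{\sqrt{\alpha!}}\sum_{\mathcal P}\prod_{\beta\in\mathcal P}\sqrt{\beta!}\,c_{|\beta|}(x,\beta)\,dx .$$

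Here $\mathcal P$ ranges over partitions of the $k$ points of $\alpha$ into at least two blocks, and each block is identified with its pattern. This is the moment–cumulant formula. It is triangular, so the moments up to any degree and the cumulants up to that degree determine each other.

### 4.3 The triangular limit

A boundedly supported law $\rho$ on a separable Hilbert space has its own diffusion decoder. For a white noise $\xi$, define

$$m^\rho_\lambda(y)=\frac{\int c\,e^{\lambda\langle y,c\rangle-\lambda^2\|c\|^2/2}\,\rho(dc)}{\int e^{\lambda\langle y,c\rangle-\lambda^2\|c\|^2/2}\,\rho(dc)},\qquad \dot w_\lambda=m^\rho_\lambda(\xi+w_\lambda),\quad w_0=0, \tag{3}$$

and let $T_\rho(\xi)$ be the weak limit of $w_\lambda/\lambda$ as $\lambda\to\infty$. In finite dimension this is the decoder of Section 2.1.

Pairings with $\xi$ are limits of partial sums in an orthonormal basis. By Fubini's theorem, almost every $\xi$ satisfies $\int e^{n|\langle\xi,c\rangle|}\rho(dc)<\infty$ for all $n$. For such $\xi$, the drift in (3) is bounded, and its derivative in $w$ is $\lambda$ times the covariance operator of the tilted law. So (3) has a unique solution.

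Let $\rho_k(\cdot\mid c_{<k})$ be the conditional law of $c_k(\theta)$ given the lower profiles. Define $F=(F_k)_{k\ge1}$ recursively by

$$F_k(\xi)=T_{\rho_k(\cdot\,\mid\,F_1(\xi),\dots,F_{k-1}(\xi))}(\xi_k). \tag{4}$$

**Theorem 2.** *Under (A1)–(A3), $F(\xi)$ is almost surely defined and has the law of $c(\theta)$. Jointly over tests of all degrees,*

$$\big(S_\varphi(Z),\,M_\varphi(T(Z))\big)_\varphi\ \Rightarrow\ \big(\langle\xi,\varphi\rangle,\,\mu_\varphi(F(\xi))\big)_\varphi .$$

> **Triangular decoding.** A diffusion decoder contains one smaller decoder for each degree $k$. It runs at noise level $D^{1/(2k)}$, takes the degree-$k$ Hermite statistics of the seed as its own seed, and outputs the degree-$k$ cumulants of the image.

The proof is in Appendices C and D.

**Quantiles.** Suppose $\rho=\rho_k(\cdot\mid c_{<k})$ lies on a line $\{c^0+\tau v\}$ with $\|v\|=1$. Then (3) is a scalar ODE driven by $\langle\xi_k,v\rangle$, and its trajectories cannot cross. Since the output has law $\rho$, it is given by $\tau=Q(\Phi(\langle\xi_k,v\rangle))$, where $Q$ is the quantile function of $\tau$.

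For exchangeable pixels this happens at every degree. Let $Q_k$ be the conditional quantile function of the $k$-th moment of $\theta$ given its lower moments. Then the empirical moments of $T(Z)$ have limits

$$\mathsf m_k=Q_k\big(\Phi(\mathsf g_k)\mid \mathsf m_1,\dots,\mathsf m_{k-1}\big),\qquad\text{where}\quad \frac{1}{\sqrt{k!\,D}}\sum_uH_k(Z_u)\Rightarrow \mathsf g_k .$$

This is the Knothe–Rosenblatt map. In particular, the $\chi^2$ quantile of the seed's squared norm becomes the conditional quantile of the image's variance.

## 5 Guidance as a shift

**Theorem 3.** *Assume (A1)–(A3).*

*(a) Let $\psi$ be a test of degree $k$. The convergence in Theorem 2 holds with $T(Z+\frac1k\nabla S_\psi(Z))$ in place of $T(Z)$ and $F(\xi+\psi)$ in place of $F(\xi)$. Prior Guidance is the case $\psi=se$.*

*(b) Fix $s\in\mathbb R$, $a_*>0$ and $\gamma>1/4$. Run Density Guidance from the noise level $\sigma_{\max}=1/a_0=D^\gamma$, with $q$ chosen so that*

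$$s=-2\,\Phi^{-1}(q)\,\log\big(\sigma_{\max}D^{-1/4}\big). \tag{5}$$

*With probability tending to one, (2) has a global solution and an output $x^{\rm DG}=\lim y_a/a$. For every test $\varphi$,*

$$M_\varphi(x^{\rm DG})-M_\varphi(T(\beta_sZ))\to0\quad\text{in probability.}$$

The proof is in Appendices D and E. Equation (5) shows that only the guidance applied above noise level $D^{1/4}$ contributes. Part (a) also gives new controls that need no training. For example, the change $z_u\mapsto z_u+tD^{-1/2}(z_u^3-3z_u)$ acts on fourth and higher cumulants, and preserves the scene, the covariances and the third cumulants.

### 5.1 What is controlled?

Write $c(s)=F(\xi+se)$ for the common limit of the two methods. The *local power spectrum* of $c\in\mathcal H_2$ is

$$\hat c(x,\omega)=\sqrt2\,c(x,2\delta_0)+2\sum_{u\succ0}c(x,\delta_0+\delta_u)\cos(u\cdot\omega).$$

Let $\mathcal K=\{c:\hat c\ge0\}$. Call a law on $\mathcal H_2$ *positively dependent* in either of two cases:

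- It is carried by a set whose spectra are totally ordered.
- It is the law of a finite sum $\sum_j\tau_jv_j$, where the $v_j\in\mathcal K$ are orthogonal and $(\tau_j)$ has a log-supermodular density. The $v_j$ may be disjoint regions or frequency bands.

**Theorem 4.** *Assume (A1)–(A3).*

*(a) The scene $c_1(s)$ does not depend on $s$.*

*(b) As $s\to+\infty$ (respectively $-\infty$), $\langle c_2(s),e\rangle$ converges in probability to the essential supremum (respectively infimum) of the texture energy given the scene.*

*(c) The following are equivalent: the texture energy is a function of the scene; $c(s)=c(0)$ almost surely for each $s$; $h_a(Y_a)\Rightarrow\mathcal N(0,1)$ at $a=D^{-1/4}$.*

*(d) If $\rho_2(\cdot\mid c_1)$ is almost surely positively dependent and $s<s'$, then almost surely $\hat c_2(s)\le\hat c_2(s')$ at almost every position and frequency.*

The proof is in Appendix F. By (c), guidance on this scale changes local statistics exactly when the normal approximation that motivated (2) fails at noise level $D^{1/4}$.

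### 5.2 Does the density follow?

Fix $a>0$, and consider family 2, or family 3 with i.i.d. $V$. Write $\mathsf H$ for differential entropy, and define in the two cases

$$\mathcal S(\theta)=\mathsf H(Z_u+aX_u\mid\theta),\qquad \mathcal S(\theta)=\int\mathsf H\big(Z_u+a\,g(x)V_u\big)\,dx,$$

with $\theta$ held fixed. In both families $c(\theta)$ determines $\theta$. Let $\theta_s$ be the parameter with profiles $c(s)$.

**Corollary 5.** *For either guided sampler of strength $s$, $-D^{-1}\log p_a(y_a)\Rightarrow\mathcal S(\theta_s)$, jointly in $s$ and with the seed statistics.*

*(a) In family 3 with positively dependent $\rho_2$, $\mathcal S(\theta_s)\le\mathcal S(\theta_{s'})$ almost surely for $s<s'$. The inequality is strict whenever $\theta_s\ne\theta_{s'}$.*

*(b) In family 2, let $\theta=(1-\tau)\,\mathrm{Unif}[-1,1]+\tau\,\mathrm{Unif}\{\pm1\}$ with $\tau\sim\mathrm{Unif}[\frac12,1]$, and let $a\ge17$. Then $\mathcal S(\theta_s)$ is strictly decreasing in $s$.*

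The Score Alignment quantity of KHG is $-z\cdot\nabla_z\log p_a(y_a(z))$. Part (a) therefore gives alignment on average along the segment from $\beta_sZ$ to $\beta_{s'}Z$ whenever the texture changes. That average is of order $D^{3/2}$, against order $D$ for linear flows. In (b), enlarging the seed *raises* the log-density by order $D$, with probability tending to one.

## 6 Related Work

Song et al. (2021) reported the effect of scaling the latent code, and Samuel et al. (2023) studied the seed's norm empirically. KHG proved Score Alignment for linear flows and gave a planar counterexample. Zilberstein et al. (2026) computed the log-density shift of Density Guidance for Gaussian data. For general data they obtained an identity involving the posterior variance along the trajectory. Our results evaluate the effect for nonlinear flows.

The decoder is the heat-flow map of Kim and Milman (2012). It is explicit for Gaussian data, which Wang, Zavatone-Veth and Pehlevan (2026) use to study samples from a fixed seed. It is also explicit for product and radial laws, which reduce to one dimension. We know of no earlier formula covering the class in Section 4.2. Carlier, Galichon and Santambrogio (2010) obtained the Knothe–Rosenblatt map from optimal transport by imposing separated scales on the cost. Here the separation is produced by the dimension.

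The scales $D^{1/2}$ and $D^{1/4}$ are known as speciation scales. Biroli et al. (2024) derived the first for classes with different means. Achilli et al. (2026) derived the second for classes with different covariances. Both papers also give reduced scalar dynamics for a mixture of two Gaussians. Li and Chen (2024) bound critical windows, and Garnier-Brun et al. (2026) describe a cascade within the first scale. These works locate when a trajectory commits to a class. Theorem 2 identifies which class a given seed produces, at all degrees and for continuous families of classes.

Several of our tools are borrowed. The Jensen step in Theorem 1 adapts the convex-cost argument for rectified flow (Liu, Gong and Liu, 2023) to a quadratic observable. Condition (A1) is modelled on complete analyticity (Dobrushin and Shlosman, 1987). Appendix C follows the theory of limit experiments (Le Cam, 1986) and uses the localization process of Eldan (2013). Controlling flows through bounds on their marginal densities follows Ambrosio and Figalli (2009).

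## 7 Conclusion

For mixtures of weakly dependent fields, the diffusion decoder acts on local statistics as an explicit triangular map. The seed's norm is one coordinate of its second stage, and Prior and Density Guidance both translate that coordinate. This accounts for their large effect, their preservation of the scene and their agreement.

The limit theorems come without rates and concern local statistics, not individual pixels. They do not address learned scores, stochastic sampling, or the pointwise sign of Score Alignment.

## A Auxiliary results

Constants $C$ may depend on fixed tests and parameters, but never on $D$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $\mathrm{mmse}(A\mid B)=\mathbb E(A-\mathbb E[A\mid B])^2$.

### A.1 Observables along the flow

For smooth $f(a,y)$ that is polynomial in $y$, the definition of $m_a$ gives

$$(\partial_a+m_a\cdot\nabla)f(a,y)=\mathbb E\Big[\frac{d}{da}f(a,Y_a)\Bigm|Y_a=y\Big]. \tag{6}$$

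Call a sum over pixels *local* if each term depends on the Gaussian input only within a bounded distance of its pixel. Its variance is at most $CD$ times the largest second moment of a term.

**Lemma A.1.** *For $\varphi\in\mathcal H_k$ we have $\|S_\varphi(Z)\|_2\le\|\varphi\|$, and $S_\varphi(Z)\Rightarrow\langle\xi,\varphi\rangle$ jointly in $\varphi$ and $k$. For a test of degree $k$ and any data law,*

$$S_\varphi(Y_a)=\sum_{j=0}^{k-1}a^jR_j+a^k\sqrt D\,M_\varphi(X),\qquad R_0=S_\varphi(Z),\quad\|R_j\|_2\le C, \tag{7}$$

*where the $R_j$ do not depend on $a$.*

*Proof.* Hermite orthogonality gives $\mathbb E\,S_\varphi(Z)S_\psi(Z)=\langle P_L\varphi,P_L\psi\rangle$. Here $P_L$ is the orthogonal projection onto step profiles, which tends strongly to the identity. For tests, the limit is the central limit theorem for finitely dependent arrays with bounded fourth moments. The general case follows because tests are dense.

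For (7), expand $H_\nu(Z+aX)=\sum_{\beta\le\nu}\binom\nu\beta(aX)^\beta H_{\nu-\beta}(Z)$. Given $X$, each $R_j$ with $j<k$ is $D^{-1/2}$ times a local sum of centred terms with bounded variance. ∎

### A.2 Consequences of weak dependence

Put $\mathcal Z^\theta(y,t)=\mathbb E^\theta e^{y\cdot X-t|X|^2/2}$ and $m^\theta=\nabla_y\mathcal Z^\theta/\mathcal Z^\theta$.

**Lemma A.2.** *Under (A1) there is $r\in(0,1)$ such that, uniformly in $L$ and $\theta$:*

*(i) each $m^\theta_u$ is holomorphic and bounded by $1/r$ on the complex polydisc $|y|_\infty,|t|\le r$;*

*(ii) $\|\nabla_ym^\theta\|_{\rm op}\le C$ for real $|y|_\infty\le r/2$ and $0\le t\le r$;*

*(iii) $\sum_{|\nu|=k,\ \nu_u>0}(\kappa^\theta_\nu)^2\le C_k$ for every pixel $u$.*

*If (A2) also holds, then $M_\varphi(X)-\mu_\varphi(c(\theta))\to0$ in $L^2$ for every test.*

*Proof.* Choose $r$ so that $|e^{yx-tx^2/2}(1+wx)-1|\le\epsilon$ whenever $|y|,|t|,|w|\le r$ and $|x|\le1$. By (A1), neither $\mathcal Z^\theta$ nor $\mathcal Z^\theta\cdot(1+wm^\theta_u)$ vanishes on the polydisc for $|w|\le r$. This proves (i).

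Cauchy's estimate in directions of sup norm one gives $\sum_v|\partial_vm_u^\theta|\le2/r^2$. The matrix $\nabla_ym^\theta$ is symmetric, so (ii) follows. The Taylor coefficients of $m_u^\theta(\cdot,0)$ are $\kappa^\theta_{\nu+\delta_u}/\nu!$, so Parseval's identity on the torus of radius $r$ gives (iii).

For the last claim, let $\nu,\nu'$ be disjoint translates of patterns occurring in $\varphi$. The covariance of $X^\nu$ and $X^{\nu'}$ under $P^\theta$ is a sum of boundedly many products of bounded cumulants. Each product contains a cumulant meeting both $\nu$ and $\nu'$. By (iii) and Cauchy–Schwarz, the absolute covariances sum over $\nu'$ to at most $C\sqrt D$. Only boundedly many $\nu'$ overlap $\nu$. Hence $\mathrm{Var}^\theta M_\varphi(X)\le CD^{-1/2}$.

The mean $\mathbb E^\theta M_\varphi(X)$ is a finite sum of integrals of products of entries of the step profiles, translated by $O(1/L)$. These entries are bounded and converge in $L^2$, so the mean tends to $\mu_\varphi(c(\theta))$. Bounded convergence in $\theta$ finishes the proof. ∎

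## B Derivation of the response inequality

Write $S=S_e(Z)$, $M=M_e\in[0,1]$ and $\lambda=a^2\sqrt D$. Then

$$S_e(Y_a)=S+aR+\lambda M(X),\qquad R=\sqrt{2/D}\,X\cdot Z,\qquad\|R\|_2\le\sqrt2. \tag{8}$$

Let $\mathsf d(\lambda)=\mathrm{mmse}(S\mid Y_a)=1-\mathbb E h_a(Y_a)^2$. By (8), $\mathsf d(\lambda)\le\min(1,C\lambda)$. So $\Gamma\le C$, and we may assume $D$ is large enough that $\mathbb Ee^{8|s||S|}\le C$.

**Step 1: An interpolation.** Put $b=D^{-1/4}$ and $t=\lambda/(b+\lambda)$. By (8),

$$(1-t)S_e(Y_a)=(1-t)S+tbM(X)+a(1-t)R.$$

Along (1), the quantity $(1-t)S_e(y_a)$ runs from $S$ to $bM(T(Z))$. The total variation of $a\mapsto a(1-t)$ is $\sqrt b\,D^{-1/4}=b^{3/2}$. With $A=S-bM(X)$, identity (6) therefore gives

$$S-bM(T(Z))=\int_0^1\mathbb E[A\mid Y_a=y_a]\,dt+O_{L^2}(b^{3/2}).$$

**Step 2: Jensen's inequality.** Let $f(x)=s^{-2}e^{sx-s^2/2}$. Applied to either the left side or the integral above, $f'$ is bounded in $L^2$. The error term thus changes $\mathbb Ef$ by $O(b^{3/2})$. Since $y_a\sim p_a$, convexity gives

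$$\mathbb Ef(A)-\mathbb Ef\big(S-bM(T(Z))\big)\ge\int_0^1J\,dt-Cb^{3/2},\qquad J=\mathbb Ef(A)-\mathbb Ef(\bar A)\ge0, \tag{9}$$

where $\bar A=\mathbb E[A\mid Y_a]$.

**Step 3: The right side.** Let $\omega=\min(f''(A),f''(\bar A))$. Taylor's formula gives $J\ge\frac12\mathbb E[(A-\bar A)^2\omega]$. The exponential moment gives $\mathbb E[(A-\bar A)^2/\omega]\le C$. By Cauchy–Schwarz,

$$J\ge C^{-1}\,\mathrm{mmse}(A\mid Y_a)^2\ge C^{-1}\mathsf d(\lambda)^2-Cb.$$

For $\lambda\ge\sqrt b$ we have $dt/d\lambda\ge b/(4\lambda^2)$. The range $\lambda<\sqrt b$ contributes at most $C\sqrt b$ to $\Gamma$. So the right side of (9) is at least $b(C^{-1}\Gamma-C\sqrt b)$.

**Step 4: The left side.** It equals $b\,\mathbb E[f'(S)(M(T(Z))-M(X))]+O(b^2)$. The log-likelihood ratio of the law of $\beta_sZ$ to that of $Z$, evaluated at $Z$, is

$$-D\log\beta_s+\tfrac12|Z|^2(1-\beta_s^{-2})=sS-s^2/2+o_P(1).$$

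By uniform integrability, the ratio is within $o(1)$ of $sf'(S)$ in $L^1$, and this error does not involve the data. The left side of (9) is therefore

$$\frac bs\big(\mathbb EM(T(\beta_sZ))-\mathbb EM(X)+o(1)\big),$$

uniformly over data laws. Dividing by $b$ proves Theorem 1. ∎

## C Asymptotic behaviour of the posterior

Throughout this appendix, fix $k$ and $\lambda>0$, and let

$$a=a_k(\lambda):=(\lambda/\sqrt D)^{1/k}.$$

Write $p_a^\theta$ for the density of $Y_a$ given $\theta$.

**Lemma C.1.** *Suppose $c_{<k}(\theta)=c_{<k}(\theta')$, and put $\psi=c_k(\theta')-c_k(\theta)$. For $X\sim P^\theta$,*

$$\log\frac{p_a^{\theta'}}{p_a^\theta}(Z+aX)=\lambda S_\psi(Z)-\frac{\lambda^2}2\|\psi\|^2+o_P(1).$$

*Proof.* **Step 1: A stochastic integral.** Let $U_t=tX+B_t$, where $B$ is a Brownian motion independent of $X$ with $B_{a^2}=aZ$. The likelihood ratio equals $(\mathcal Z^{\theta'}/\mathcal Z^\theta)(U_{a^2},a^2)$. Both functions solve $\partial_t\mathcal Z+\frac12\Delta\mathcal Z=0$. Put $n=m^{\theta'}-m^\theta$. By Itô's formula, the log-ratio is

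$$\int_0^{a^2}n\cdot dB+\int_0^{a^2}n\cdot(X-m^\theta)\,dt-\frac12\int_0^{a^2}|n|^2dt, \tag{10}$$

with $n$ and $m^\theta$ evaluated at $(U_t,t)$.

**Step 2: The leading term of $n$.** Let $H_\nu(y,t)=t^{|\nu|/2}H_\nu(y/\sqrt t)$ and $Q_\varphi(y,t)=D\langle\varphi,[H_\nu(y,t)]\rangle$. Set $Q=Q_{\psi_L}$, where $\psi_L=[\kappa_\nu^{\theta'}-\kappa_\nu^\theta]\to\psi$ in $\mathcal H_k$.

Give $y$ weight one and $t$ weight two. We have $\mathcal Z^\theta=\sum_\nu\mathbb E^\theta[X^\nu]H_\nu(y,t)/\nu!$. By (A3), the moments below degree $k$ agree, and those of degree $k$ differ by the cumulant differences. So $\log(\mathcal Z^{\theta'}/\mathcal Z^\theta)$ equals $Q$ plus terms of weight above $k$.

Apply Cauchy's estimates to $w\mapsto n_u(wy,w^2t)$, using Lemma A.2(i). With $\varrho=\max(|y|_\infty,|t|^{1/2})$, we get

$$|\partial_uQ|\le C\varrho^{k-1},\qquad|n_u-\partial_uQ|\le C\varrho^k.$$

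The first bound holds for all complex arguments, by homogeneity. The second holds for $\varrho\le r/2$, and then for all real arguments because $|n_u|\le2$ there.

Let $\varrho_t=|B_t|_\infty+\sqrt t$. We have $|U_t-B_t|_\infty\le t$, so Cauchy's estimate and the first bound give $|\partial_uQ(U_t,t)-\partial_uQ(B_t,t)|\le Ct\varrho_t^{k-2}\le C\varrho_t^k$. Since $\mathbb E\varrho_t^{2k}\le C(t\log D)^k$ and $Da^{2k}=\lambda^2$,

$$\mathbb E\int_0^{a^2}|n(U_t,t)-\nabla Q(B_t,t)|^2dt\le Ca^2\log^kD\to0. \tag{11}$$

The same bounds give $\mathbb E|n(U_t,t)|^2\le Ca^{-2}\log^kD$ for $t\le a^2$.

**Step 3: The middle integral.** Given $U_t$, the vector $X$ has mean $m^\theta$ and covariance $\nabla_ym^\theta$. The event $|U_t|_\infty>r/2$ has probability smaller than every negative power of $D$. So Lemma A.2(ii) gives

$$\mathbb E\big(n\cdot(X-m^\theta)\big)^2\le Ca^{-2}\log^kD.$$

The middle integral in (10) is therefore $O(a\log^{k/2}D)=o(1)$ in $L^1$.

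**Step 4: The other two integrals.** The Hermite polynomials are space-time harmonic, so

$$\int_0^{a^2}\nabla Q_\varphi(B_t,t)\cdot dB_t=Q_\varphi(aZ,a^2)=\lambda S_\varphi(Z).$$

The random seminorm $\mathsf N(\varphi)=(\int_0^{a^2}|\nabla Q_\varphi(B_t,t)|^2dt)^{1/2}$ thus has second moment $\lambda^2\|P_L\varphi\|^2$. For a test, $\mathsf N(\varphi)^2$ is a local sum of terms with $L^2$ norm $O(1/D)$. Hence $\mathsf N(\varphi)\to\lambda\|\varphi\|$ in probability. Approximating $\psi$ by tests gives $\mathsf N(\psi_L)\to\lambda\|\psi\|$. Also $S_{\psi_L}(Z)-S_\psi(Z)\to0$ in $L^2$. With (11), this evaluates (10). ∎

Fix an orthonormal basis of tests in each $\mathcal H_j$. Any finite set of tests can be placed in its finite linear span. Write $\mu_j$, $r_j$, $\xi_j$, $S_j$ and $M_j$ for the sequences of coordinates in this basis. Define

$$\mathcal R(y)=\Big(\big(S_j(y)/(a^j\sqrt D)\big)_{j<k},\ S_k(y)\Big).$$

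For $j<k$ we have $a^j\sqrt D\to\infty$. So Lemmas A.1 and A.2 give, with $\mu=\mu(c(\theta))$ independent of $\xi$,

$$(\mu,\mathcal R(Y_a))\Rightarrow(\mu,\mathcal R_\infty),\qquad\mathcal R_\infty=(\mu_{<k},\ \xi_k+\lambda\mu_k). \tag{12}$$

Let $\pi_{k,\lambda}$ be the law of $\mathcal R_\infty$. For a test $\varphi$ of degree $k$, set $G^L_{\varphi,\lambda}(y)=\mathbb E[M_\varphi(X)\mid Y_a=y]$. By Bayes' rule and the Cameron–Martin formula, $\mathbb E[\mu_\varphi\mid\mathcal R_\infty]=G_{\varphi,\lambda}(\mathcal R_\infty)$, where

$$G_{\varphi,\lambda}(\mu_{<k},W)=r_\varphi+\langle\varphi,m^\rho_\lambda(W-\lambda r_k)\rangle,\qquad\rho=\rho_k(\cdot\mid c_{<k}). \tag{13}$$

**Lemma C.2.** *We have $\mathrm{mmse}(M_\varphi(X)\mid Y_a)\to\mathrm{mmse}(\mu_\varphi\mid\mathcal R_\infty)$. For every bounded continuous function $\Psi$ of finitely many coordinates,*

$$\|G^L_{\varphi,\lambda}(Y_a)-\Psi(\mathcal R(Y_a))\|_2\to\|G_{\varphi,\lambda}-\Psi\|_{L^2(\pi_{k,\lambda})}.$$

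*Proof.* By Lemma A.2 we may replace $M_\varphi(X)$ by $\mu_\varphi$. The upper bound on the limit of the mmse follows from (12), because the functions $\Psi$ are dense in $L^2(\pi_{k,\lambda})$.

For the lower bound, generate $\theta$ as follows. Draw $c_{<k}$, then draw $\theta_1,\dots,\theta_N$ independently from $\Pi(\cdot\mid c_{<k})$, and let $\theta$ be a uniformly chosen member of this list. Revealing the list can only reduce the error. The posterior then gives $\theta_i$ weight proportional to $p_a^{\theta_i}(Y_a)$.

Fix the list and the chosen index. By Lemmas C.1 and A.1, these weights converge in law to weights proportional to

$$\exp\big(\lambda\langle\xi_k+\lambda c_k(\theta),c_k(\theta_i)\rangle-\lambda^2\|c_k(\theta_i)\|^2/2\big).$$

By bounded convergence, the lower limit of the mmse is at least the mean squared error of the average of the $\mu_\varphi(c(\theta_i))$ under these weights. As $N\to\infty$, that average tends to $G_{\varphi,\lambda}(\mathcal R_\infty)$, by the law of large numbers conditional on $(\theta,\xi_k)$. This proves the first claim.

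The second follows by passing to the limit in the identity

$$\|\mathbb E[\mu_\varphi\mid Y_a]-\Psi(\mathcal R(Y_a))\|_2^2=\|\mu_\varphi-\Psi(\mathcal R(Y_a))\|_2^2-\mathrm{mmse}(\mu_\varphi\mid Y_a).\qquad∎$$

## D Derivation of the triangular limit

We treat guided and unguided paths together. Let $\tilde y_a$ be a path determined by $Z$ that solves $\dot{\tilde y}_a=m_a(\tilde y_a)+v_a(\tilde y_a)$, with $v_a=0$ beyond a fixed time. Call it *admissible with shift $\psi$*, where $\psi$ is a test, if the following hold.

**(G1)** For each $\delta>0$ there are $K$ and events $\Omega_L$ with $\liminf\mathbb P(\Omega_L)\ge1-\delta$ such that $\mathbb P(\tilde y_a\in\cdot\,,\Omega_L)\le K\,\mathbb P(Y_a\in\cdot)$ for all $a$.

**(G2)** For each test $\varphi$ of degree $k$ and each $\lambda>0$, in probability,

$$S_\varphi(\tilde y_0)-S_\varphi(Z)+\int_0^{a_k(\lambda)}(\nabla S_\varphi\cdot v_a)(\tilde y_a)\,da\to\langle\psi,\varphi\rangle,\qquad\int_{a_k(\lambda)}^\infty\frac{|\nabla S_\varphi\cdot v_a|(\tilde y_a)}{a^k\sqrt D}\,da\to0.$$

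On $\Omega_L$, the output $\tilde x=\lim\tilde y_a/a$ exists almost surely, and its law there is at most $K$ times that of $X$. Set $\tilde x=0$ if there is no limit in the cube. The unguided path is admissible with $\psi=0$, $K=1$ and $\Omega_L$ the whole space.

**Proposition D.1.** *$F(\xi)$ is almost surely defined and has the law of $c(\theta)$. Every admissible path satisfies*

$$\big(S_\varphi(Z),M_\varphi(\tilde x)\big)_\varphi\Rightarrow\big(\langle\xi,\varphi\rangle,\mu_\varphi(F(\xi+\psi))\big)_\varphi.$$

*Proof.* **Step 1: Motion up to the $k$-th scale.** For a test of degree $k$, define

$$W^L_\varphi(\lambda)=S_\varphi(Z)+\langle\psi,\varphi\rangle+\int_0^\lambda G^L_{\varphi,\ell}(\tilde y_{a_k(\ell)})\,d\ell.$$

By (6) and (7), for $a\le1$,

$$m_a\cdot\nabla S_\varphi=ka^{k-1}\sqrt D\,\mathbb E[M_\varphi(X)\mid Y_a=\cdot\,]+O_{L^2(p_a)}(1).$$

Integrate along the path up to $a_k(\lambda)$, which tends to zero. By (G1) the error vanishes in probability, and (G2) handles the forcing. Thus

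$$S_\varphi(\tilde y_{a_k(\lambda)})-W^L_\varphi(\lambda)\to0\quad\text{in probability.} \tag{14}$$

**Step 2: Freezing after the $k$-th scale.** Again by (6) and (7),

$$\Big\|(\partial_a+m_a\cdot\nabla)\frac{S_\varphi}{a^k\sqrt D}\Big\|_{L^2(p_a)}\le\frac C{\sqrt D}\sum_{j<k}a^{j-k-1}.$$

As $a\to\infty$, $S_\varphi(\tilde y_a)/(a^k\sqrt D)$ tends to $M_\varphi(\tilde x)$. Integrating from any $a\ge a_k(1)$ and using (G1) and (G2), we get

$$\Big|\frac{S_\varphi(\tilde y_a)}{a^k\sqrt D}-M_\varphi(\tilde x)\Big|\le\eta_a+o_P(1),\qquad\|\eta_a\mathbf 1_{\Omega_L}\|_2\le C\sqrt K\,\frac{a^{-k}+a^{-1}}{\sqrt D}. \tag{15}$$

The $o_P(1)$ term is absent for the unguided path. Apply (15) to the degrees below $k$ and (14) to degree $k$. This gives, coordinatewise,

$$\mathcal R(\tilde y_{a_k(\lambda)})=\big(M_{<k}(\tilde x),W^L_k(\lambda)\big)+o_P(1). \tag{16}$$

**Step 3: Compactness.** Each $M_\varphi$ is bounded on the cube, so each $W_\varphi^L$ is uniformly Lipschitz. The countable family $(S_\varphi(Z),W^L_\varphi(\cdot),M_\varphi(\tilde x))$, indexed by the basis tests, is therefore tight, with locally uniform convergence for the paths. Let $(\xi,W,\tilde\mu)$ be a subsequential limit.

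By (G1), (12) and (16), every continuous $f$ with values in $[0,1]$ satisfies

$$\mathbb Ef(\tilde\mu_{<k},W_k(\lambda))\le K\int f\,d\pi_{k,\lambda}+\delta. \tag{17}$$

This extends to Borel $f$ by approximation in $L^1$ of the sum of the two laws. The same inequality compares the law of $\tilde\mu$ with that of $\mu(c(\theta))$. As $\delta$ is arbitrary, $\tilde\mu=\mu(\tilde c)$ for random profiles $\tilde c$ whose law is absolutely continuous with respect to that of $c(\theta)$. For the unguided path, both comparisons are equalities of laws.

**Step 4: The limiting equation.** Fix $\lambda$ and $\delta$, take $K$ from (G1), and let $\eta>0$. Choose a Lipschitz function $\Psi(\ell,\cdot)$ of $\ell$ and finitely many coordinates that is within $\eta$ of $G_{\varphi,\ell}$ in $L^2(\mathbf 1_{[0,\lambda]}\,d\ell\,\pi_{k,\ell})$. We can take it bounded by a constant depending only on $\varphi$.

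Lemma C.2, bounded convergence in $\ell$, and (G1) give

$$\limsup\ \mathbb E\int_0^\lambda\big|G^L_{\varphi,\ell}-\Psi(\ell,\mathcal R)\big|(\tilde y_{a_k(\ell)})\,d\ell\le C(K\eta+\delta).$$

Use (16) and pass to the limit:

$$\mathbb E\Big|W_\varphi(\lambda)-W_\varphi(0)-\int_0^\lambda\Psi(\ell,\tilde\mu_{<k},W_k(\ell))\,d\ell\Big|\le C(K\eta+\delta).$$

By (17), replacing $\Psi$ with $G_{\varphi,\ell}$ costs at most another $C(K\eta+\delta)$. Let $\eta\to0$ and then $\delta\to0$. Almost surely, for all rational $\lambda$ and hence for all $\lambda$,

$$W_\varphi(\lambda)=\langle\xi+\psi,\varphi\rangle+\int_0^\lambda G_{\varphi,\ell}(\tilde\mu_{<k},W_k(\ell))\,d\ell.$$

**Step 5: Identification.** Put $w_\lambda=W_k(\lambda)-W_k(0)-\lambda r_k(\tilde c_{<k})$. By (13), $w$ solves (3) coordinatewise, with law $\rho_k(\cdot\mid\tilde c_{<k})$ and noise $(\xi+\psi)_k$. Its drift is bounded in $\mathcal H_k$, so $w$ is an $\mathcal H_k$-valued solution. By (14) and (15), $W_\varphi(\lambda)/\lambda\to\tilde\mu_\varphi$ in probability as $\lambda\to\infty$. Hence $w_\lambda/\lambda\to\tilde c_k$ coordinatewise in probability.

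Consider first the unguided path. There (15) gives the $L^2$ rate $C/\lambda$. Borel–Cantelli along the integers and the Lipschitz bound make the convergence almost sure. It is weak convergence in $\mathcal H_k$ because $w_\lambda/\lambda$ is bounded.

Assume inductively that $\tilde c_{<k}=F_{<k}(\xi)$. Then $\tilde c_{<k}$ is independent of $\xi_k$, so (3) almost surely has a unique solution. Hence $F_k(\xi)$ exists and equals $\tilde c_k$. By Step 3, $F(\xi)$ has the law of $c(\theta)$.

For a general admissible path, $F(\xi+\psi)$ is defined almost surely by the Cameron–Martin theorem. The same induction gives $\tilde c=F(\xi+\psi)$. All subsequential limits therefore agree. ∎

This proves Theorem 2. Several admissible paths built from the same $Z$ converge jointly, since their joint law is tight and each limit is a function of $\xi$. For Theorem 3 it remains to check admissibility.

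## E The guided samplers are admissible

We use the Hermite identity

$$z\cdot\nabla S_\varphi-\Delta S_\varphi=kS_\varphi\qquad(\varphi\in\mathcal H_k). \tag{18}$$

### E.1 Perturbing the seed

Here $v=0$ and $\tilde y_0=\Theta(Z)$, where $\Theta(z)=z+\frac1k\nabla S_\psi(z)$. Let $J=\frac1k\nabla^2S_\psi$. The cube $\{|z|_\infty\le\log D\}$ has Gaussian measure tending to one. On it, each row of $J$ has boundedly many nonzero entries, all of size $O(D^{-1/2}\log^kD)$. So $\|J\|_{\rm op}\le1/2$ there for large $D$, and $\Theta$ is injective on the cube.

Push the Gaussian measure restricted to the cube forward by $\Theta$. By (18), its log-density relative to the Gaussian, at the point $\Theta(z)$, is

$$\tfrac12|\Theta(z)|^2-\tfrac12|z|^2-\log\det(I+J)=S_\psi(z)+\frac{|\nabla S_\psi(z)|^2}{2k^2}+O(\|J\|_F^2).$$

Each term on the right is bounded in $L^1$. Restricting to the event where the sum is at most $\log K$ gives (G1) at $a=0$. The flow (1) carries it to all $a$.

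For a test $\varphi$, Taylor expansion of each local polynomial gives

$$S_\varphi(\Theta(Z))-S_\varphi(Z)=\tfrac1k\nabla S_\varphi(Z)\cdot\nabla S_\psi(Z)+O_{L^1}(D^{-1/2}).$$

The main term is a local sum with variance $O(1/D)$. By Gaussian integration by parts and (18), its mean is $\mathbb E\,S_\varphi(Z)S_\psi(Z)\to\langle\varphi,\psi\rangle$. This proves (G2). Since $\frac12\nabla S_{se}(z)=sz/\sqrt{2D}$, Theorem 3(a) follows. ∎

### E.2 Density Guidance

By (5), $\zeta\to0$ and $\int_{a_0}^{a_*}|\zeta|\,da/a\le C$. By the law of large numbers, there is $b\in(0,1)$ such that $\mathrm{dist}(Z,[-2a_*,2a_*]^D)\ge3b\sqrt D$ with probability tending to one.

Let $\chi$ be smooth on $[0,\infty)$, with $\chi(x)=1/x$ for $x\ge b^2$. We first study the regularized forcing

$$v_a=-\mathbf 1_{[a_0,a_*]}(a)\,\frac\zeta a\sqrt{\frac2D}\;\chi\big(|\varepsilon_a|^2/D\big)\,\varepsilon_a.$$

It is smooth in space and satisfies $|v_a|\le C|\zeta|/a$. So the flow is global, and $\tilde y_a$ has a positive density $\tilde p_a$.

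**Step 1: Condition (G1).** The continuity equations give

$$\frac d{da}\log\frac{\tilde p_a}{p_a}(\tilde y_a)=-\Xi_a(\tilde y_a),\qquad\Xi_a=\operatorname{div}v_a-\varepsilon_a\cdot v_a.$$

Let $\Sigma_a(y)=\mathrm{Cov}(X\mid Y_a=y)$. We have $\nabla\varepsilon_a=I-a^2\Sigma_a$ and $|\varepsilon_a|^2-\operatorname{div}\varepsilon_a=\sqrt{2D}\,h_a$. Since $\chi(x)$ and $x\chi'(x)$ are bounded,

$$|\Xi_a|\le\frac{C|\zeta|}a\big(|h_a|+\iota_a\big),\qquad\iota_a=D^{-1/2}\big(1+a^2\|\Sigma_a\|_F\big).$$

We use the identity $\frac d{da}\mathbb E\operatorname{tr}\Sigma_a(Y_a)=-2a\,\mathbb E\|\Sigma_a(Y_a)\|_F^2$ (Payaró and Palomar, 2009). It implies $\int_0^\infty a\,\mathbb E\|\Sigma_a(Y_a)\|_F^2\,da\le D/2$. By Cauchy–Schwarz,

$$\int_{a_0}^{a_*}\frac{|\zeta|}a\,\mathbb E\,\iota_a(Y_a)\,da\le CD^{-1/2}+C|\zeta|\to0. \tag{19}$$

Let $A_a=\int_0^a|\Xi_t(\tilde y_t)|\,dt$. For every $f\ge0$,

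$$\mathbb E[f(\tilde y_a)e^{-A_a}]\le\mathbb Ef(Y_a). \tag{20}$$

Conditional Jensen gives $\mathbb Ee^{|h_a(Y_a)|/2}\le\mathbb Ee^{|S_e(Z)|/2}\le C$. Combine this with (20) and the inequality $x\le A+e^{x-A}$. For fixed $N$,

$$\mathbb E\big[|h_a(\tilde y_a)|;\,A_a<N\big]\le2\,\mathbb E[A_a\wedge N]+C.$$

On $\{A_a<N\}$, (20) bounds the expectation of $\iota_a(\tilde y_a)$ by $e^N\mathbb E\,\iota_a(Y_a)$. Therefore, on $[a_0,a_*]$,

$$\frac d{da}\mathbb E[A_a\wedge N]\le\frac{C|\zeta|}a\Big(1+\mathbb E[A_a\wedge N]+e^N\,\mathbb E\,\iota_a(Y_a)\Big).$$

Grönwall's lemma and (19) give $\limsup\mathbb E[A_\infty\wedge N]\le C$, with $C$ independent of $N$. Take $\Omega_L=\{A_\infty<N\}$. Then Markov's inequality and (20) give (G1) with $K=e^N$ and $\delta=C/N$.

**Step 2: Removing the regularization.** Let $\mathsf r(y)=\mathrm{dist}(y,[-a_*,a_*]^D)$. For $a\le a_*$ we have $|\varepsilon_a(y)|\ge\mathsf r(y)$. Also $\mathsf r(Y_a)\ge3b\sqrt D$ with probability tending to one.

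By (G1), the last bound holds for $\tilde y_a$ at all points of a fixed grid of mesh $b$ in $[0,a_*]$, with probability tending to one. Between grid points the path moves at most $b\sqrt D+C$. So $|\varepsilon_a(\tilde y_a)|>b\sqrt D$ throughout, and the regularized path is the solution of (2).

**Step 3: Condition (G2).** For $a\le a_*$ we have $|\varepsilon_a(Y_a)-Z|\le2a\sqrt D$. We also have $|\nabla S_\varphi(Z)|=O_{L^4}(1)$ and $|\nabla S_\varphi(Y_a)-\nabla S_\varphi(Z)|=O_{L^4}(a)$.

The Laplacian $\Delta S_\varphi(Z)$ is zero in degree one and equals $\sqrt{2D}\langle\varphi,e\rangle$ in degree two. In higher degrees it is a centred local sum that is bounded in $L^2$. By (18),

$$\sqrt{2/D}\,(\nabla S_\varphi\cdot\varepsilon_a)(Y_a)=2\langle\varphi,e\rangle+O_{L^2}(a+D^{-1/2}).$$

Since $\chi$ is bounded and Lipschitz with $\chi(1)=1$, we also have $\chi(|\varepsilon_a(Y_a)|^2/D)=1+O_{L^2}(a+D^{-1/2})$.

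Thus, on $[a_0,a_*]$, $\nabla S_\varphi\cdot v_a$ equals $-2\zeta\langle\varphi,e\rangle/a$ plus an error. The $L^1(p_a)$ norm of the error integrates to $O(|\zeta|+D^{-1/2})$. By (G1), its absolute integral along the guided path tends to zero in probability.

The main term vanishes unless $k=2$. For $k=2$, equation (5) gives

$$-2\zeta\log\frac{a_2(\lambda)}{a_0}\to s,\qquad\int_{a_2(\lambda)}^\infty\frac{|\zeta|\,da}{a^3\sqrt D}=\frac{|\zeta|}{2\lambda}\to0.$$

So (G2) holds with shift $se$, which proves Theorem 3(b). ∎

## F Derivation of the guidance response

### F.1 Proof of Theorem 4

**(a)** $F_1$ depends only on $\xi_1$.

For the remaining parts, condition on the scene. Write $\rho=\rho_2(\cdot\mid c_1)$, write $\xi$ for $\xi_2$, and let a subscript $e$ denote pairing with $e$.

**(b)** We treat $s\to+\infty$; the other case follows by replacing $e$ with $-e$. By Step 3 of Appendix D, the unguided solution $\xi+w_\lambda$ of (3) has the law of $\xi+\lambda c$ with $c\sim\rho$ independent of $\xi$. Define

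$$N_\lambda(\xi)=\xi_e+(w_\lambda)_e-\lambda\,T_\rho(\xi)_e.$$

Differentiating $(\xi+w_\ell)_e/\ell$ in $\ell$ gives

$$N_\lambda=\int_\lambda^\infty\big(\xi+w_\ell-\ell\,m^\rho_\ell(\xi+w_\ell)\big)_e\,\frac{\lambda\,d\ell}{\ell^2}.$$

The integrand has the law of $\mathbb E[\xi_e\mid\xi+\ell c]$, and the weights integrate to one. By Jensen's inequality, $\mathbb Ee^{tN_\lambda}\le e^{t^2/2}$, so $\mathbb P(N_\lambda>x)\le e^{-x^2/2}$ for $x>0$. For $s,R>0$, the Cameron–Martin formula gives

$$\mathbb P\big(N_\lambda(\xi+se)>s+2R\big)\le\mathbb P(\xi_e>R)+e^{s^2/2+sR}\,e^{-(s+2R)^2/2}\le2e^{-R^2/2}.$$

Let $w^s$ solve (3) with noise $\xi+se$. With probability at least $1-3e^{-R^2/2}$ we also have $\xi_e\ge-R$, and so

$$c_2(s)_e\ge\big((w^s_\lambda)_e-3R\big)/\lambda.$$

Fix $\lambda$ and let $s\to\infty$. In the tilt at time $\ell\in(0,\lambda]$, the factor $e^{\ell sc_e}$ concentrates the law near the essential supremum of $c_e$. The other factors either do not depend on $s$ or are bounded above and below. So $(w^s_\lambda)_e/\lambda$ tends to that supremum. Let $\lambda\to\infty$ and then $R\to\infty$. The matching upper bound holds because $T_\rho$ takes values in the closed convex hull of the support of $\rho$.

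**(c)** If $c_e$ is $\rho$-almost surely constant, the shift $se$ cancels in (3). Then $F_2$ is unchanged, and by (4) so is every later $F_k$. The converse follows from (b).

For the third condition, note that $\|S_e(Z)-h_a(Y_a)\|_2^2=1-\mathbb Eh_a(Y_a)^2$, and that $h_a(Y_a)^2$ is uniformly integrable. So $h_a(Y_a)\Rightarrow\mathcal N(0,1)$ exactly when $\mathrm{mmse}(S_e(Z)\mid Y_a)\to0$. By (8) with $\lambda=1$ and Lemma C.2, this mmse tends to $\mathrm{mmse}(\mu_e\mid\mathcal R_\infty)$. The posterior in (13) is equivalent to $\rho$. Hence the limit vanishes exactly when $c_e$ is constant under $\rho$ for almost every scene.

**(d)** The vector $v_\lambda=e+\partial_sw^s_\lambda$ solves $\dot v_\lambda=\lambda\mathsf C_\lambda v_\lambda$ with $v_0=e\in\mathcal K$. Here $\mathsf C_\lambda$ is the covariance operator of the tilted law in (3). By Plancherel's identity, elements of $\mathcal K$ have nonnegative inner products. We claim that $\mathsf C_\lambda\mathcal K\subset\mathcal K$.

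In the totally ordered case, write $\mathsf C_\lambda v=\frac12\mathbb E[(c-c')\langle c-c',v\rangle]$ for independent draws $c,c'$ from the tilted law. The claim follows from $c-c'\in\pm\mathcal K$.

In the second case, orthogonality makes the tilt a product of functions of single coordinates $\tau_j$. So the tilted density is still log-supermodular. Under such a density, $\mathrm{Cov}(\tau_i,\tau_j)\ge0$ for all $i,j$ by the FKG inequality (Karlin and Rinott, 1980). Therefore $\mathsf C_\lambda v=\sum_{i,j}\mathrm{Cov}(\tau_i,\tau_j)\langle v_j,v\rangle v_i\in\mathcal K$.

Picard iteration now gives $\partial_sw^s_\lambda\in\mathcal K$. Integrate in $s$, divide by $\lambda$, and use that $\mathcal K$ is weakly closed. ∎

### F.2 Proof of Corollary 5

**Step 1: The forward process.** Given $\theta$, the pixels are independent, and their log-densities have bounded variance. So $-D^{-1}\log p^\theta_a(Y_a)\to\mathcal S(\theta)$ in probability.

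Both families satisfy $W_2(P^\theta,P^{\theta'})\le\sqrt D\,\mathrm{dist}(\theta,\theta')$ for a separable metric. This is the Wasserstein metric $W_2$ in family 2 and the $L^2$ metric on $(f,g)$ in family 3. Let $\mathsf B$ be the ball of radius $\delta$ about $\theta$; it has positive mass for almost every $\theta$. Convexity of relative entropy gives

$$\mathrm{KL}(p_a^\theta\,\|\,p_a)\le-\log\Pi(\mathsf B)+a^2D\delta^2/2.$$

The divergence is therefore $o(D)$. The negative part of the log-ratio has expectation at most one. Hence $-D^{-1}\log p_a(Y_a)\to\mathcal S(\theta)$ in probability.

**Step 2: The guided path.** The entropy $\mathcal S(\theta)$ is a bounded measurable function of $\mu(c(\theta))$. Approximate it in $L^1$ by a bounded Lipschitz function $\Psi$ of finitely many moments. By (7) and Lemma A.2, the value of $\Psi$ at the statistics $S_\varphi(y)/(a^k\sqrt D)$ approximates $-D^{-1}\log p_a(y)$ in $p_a$-probability.

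By (G1), the same holds at $y=\tilde y_a$. By (15), those statistics equal $M_\varphi(\tilde x)+o_P(1)$. Apply Proposition D.1, and then remove the approximation using the absolute continuity of the law of $F(\xi+se)$ with respect to that of $c(\theta)$. This proves the convergence.

**Step 3: Part (a).** For $b>0$, the derivative of $\mathsf H(Z_u+bV_u)$ in $b$ is $b\,\mathrm{mmse}(V_u\mid Z_u+bV_u)>0$ (Guo, Shamai and Verdú, 2005). By Theorem 4, $f$ does not depend on $s$, and $\hat c_2=g^2$ is nondecreasing in $s$. The claim follows.

**Step 4: Part (b).** The mean is zero and the variance is $(1+2\tau)/3$. The quantile formula of Section 4.3 gives

$$\tau_s=\tfrac12+\tfrac12\Phi(\langle\xi,e\rangle+s),$$

which is strictly increasing in $s$. As a function of $\tau\in[0,1]$, the entropy $\mathcal S$ is concave and satisfies

$$\mathcal S(0)\ge\log2a,\qquad\mathcal S(1)\le\log\big(2\sqrt{2\pi\mathrm e}\big),\qquad\mathcal S(\tfrac12)\le\log2+\tfrac12\big(\mathcal S(0)+\mathcal S(1)\big).$$

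Since $2a\ge34>8\sqrt{2\pi\mathrm e}$, these bounds give $\mathcal S(\frac12)<\mathcal S(0)$. By concavity, $\mathcal S$ is strictly decreasing on $[\frac12,1]$. ∎
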